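# Experimental Design with Few Random Bits for Semiparametric Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms of Kim, Kim and Oh (2025) for semiparametric bandits randomize afresh at every exploratory pull. We determine how much of this randomization can be removed. If the shift may react to past actions, $\sqrt T$ regret requires $\Omega(T)$ random bits. If the shift is an arbitrary sequence fixed in advance, each additional batch of adaptivity replaces the seed length by its logarithm. For two arms and $R\ge2$ batches, the optimal seed length of an $(\varepsilon,\delta)$-PAC experiment is
$$\log_2(1/\delta)+\underbrace{\log_2\cdots\log_2}_{R\text{ times}}(1/\varepsilon)\pm O(1).$$
The lower bound allows unlimited samples, and the matching design uses $\tilde O(\varepsilon^{-2})$. For any arm set in $\mathbb R^d$ and any $N$, we also construct $N$ deterministic policies such that, in every bounded oblivious environment, all but two have regret $\tilde O(d\sqrt T)$.

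## 1 Introduction

In a semiparametric bandit, pulling arm $a_t$ yields
$$r_t=x_{a_t}^\top\theta^\star+\nu_t+\eta_t,$$
where the shift $\nu_t$ is adversarial and $\eta_t$ is noise. Kim, Kim and Oh (2025) showed that the regret, PAC and best arm identification (BAI) rates of design-based linear bandit algorithms survive such shifts.

One difference from linear bandits remains. A linear design can be rounded to a deterministic schedule. A semiparametric design cannot, since a shift that anticipates the actions can cancel their effects. Randomization is therefore a resource that the shift forces the learner to spend, and two questions follow.

- *How many random bits do the guarantees for semiparametric bandits require?*
- *Can adapting to the observed rewards take the place of randomization?*

One might expect the seed length to grow with the required accuracy. A shift can correlate with $N$ possible schedules at once, biasing each difference of means by order $1/N$. We prove that the seed must indeed grow for any fixed number of batches, and we find the exact rate. With a very slowly growing number of batches, three random bits achieve any accuracy with probability $3/4$.

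### 1.1 Our Contributions

1. **An iterated-logarithm lower bound.** An $R$-batch PAC design needs at least $\log_2(1/\delta)+\lg^{(R)}(1/\varepsilon)-8$ bits against oblivious shifts, whatever its sample size (Theorem 2).

2. **A matching design.** For every $R\ge2$ we attain this bound up to an absolute additive constant. With $\log^*(1/\varepsilon)+O(1)$ batches, the seed is within one bit of optimal. In dimension $d$, a further $\log_2(d/\delta)+O(1)$ bits recover the leading term $d\log K/\varepsilon^2$ of Kim, Kim and Oh (Corollary 6).

3. **Low regret from a constant seed.** Against oblivious shifts, $\lceil\log_2(1/\delta)\rceil+2$ bits give regret $\tilde O(\min\{d\sqrt T,d^2/\Delta_\star\})$ and BAI. This seed length does not depend on $T$, $d$ or $K$ (Theorem 7).

4. **A separation between oblivious and adaptive shifts.** Against adaptive shifts, a seed of $b\ge d$ bits forces regret $\Omega(T\sqrt{d/b})$ (Proposition 3).

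### 1.2 Related Work

**Semiparametric bandits.** Krishnamurthy et al. (2018) introduced orthogonalized regression for this model and showed that deterministic policies fail. Kim, Kim and Oh (2025), the closest work, developed its experimental design theory. Kim (2026) obtained nearly instance-optimal BAI, and Zierahn et al. (2026) studied BAI under shifting means. These algorithms randomize throughout exploration, and none of these works bounds the necessary seed length.

**Saving random bits.** Averaging samplers (Zuckerman, 1997) estimate the mean of a fixed sequence from a seed of logarithmic length. Part (a) of our Lemma 10 is a sampler property of this kind. Using the input itself in place of random bits is an idea from derandomization (Goldreich and Wigderson, 2002), where it gives guarantees on most inputs. Our guarantees hold on every input. Cohen et al. (2026) study limited randomness in the different setting of adaptive data analysis. Our batches follow the fixed-grid model of Perchet et al. (2016).

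**Borrowed techniques.** Our intuition comes from amenability. Nonadaptive schedules act on shift sequences by commuting translations, while adaptive ones resemble iterated wreath products. The lower bound imitates the Følner sets of those groups (Erschler, 2003), and Lemma 9 is modeled on the lamplighter walk (Kaimanovich and Vershik, 1983). We use no theorem from group theory. We also use superimposed codes (Kautz and Singleton, 1964) and volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023).

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. For $x\ge1$, let $\lg x=\max\{1,\log_2x\}$. Its $i$-fold iterate is $\lg^{(i)}$, with $\lg^{(0)}x=x$, and $\log^*x$ is the least $i$ with $\lg^{(i)}x=1$. The letter $C$ denotes absolute constants that may change between uses. The notation $\tilde O$ hides powers of the logarithms of $d,T,B,1/\varepsilon,1/\delta$ and the number of seeds. It never hides dependence on $K$.

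## 2 Preliminaries

### 2.1 Problem Setup: Seeds and Batches

There are $K\ge2$ arms with features $x_1,\dots,x_K\in\mathbb R^d$. As in Kim, Kim and Oh (2025), we assume $\|x_a\|_2\le1$, $\|\theta^\star\|_2\le1$ and $|\nu_t|\le1$. The noise is independent and $1$-sub-Gaussian, and does not depend on the arm pulled. The gap of arm $a$ is $\max_{a'}(x_{a'}-x_a)^\top\theta^\star$. The regret $\mathrm{Reg}(T)$ is the sum of the gaps of the pulled arms. When the best arm is unique, $\Delta_\star$ is the smallest positive gap.

**Environments.** The shift is *adaptive* if it may depend on past actions and rewards. It is *oblivious* if it is fixed beforehand, with knowledge of the algorithm but not of its seed. For oblivious shifts we condition on the noise and write $w_t=\nu_t+\eta_t$. An *environment* is a pair $e=(\theta,w)$ with $\|\theta\|_2\le1$ and $\max_t|w_t|\le B$, where $B\ge1$ is known. Theorem 7 handles unbounded noise by a tail bound.

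**Seeds.** A design with $N$ seeds is a list of $N$ deterministic policies, one of which is drawn uniformly at random. It uses $b$ bits if $N=2^b$. It is *$(\varepsilon,\delta)$-PAC* if, in every environment, at most $\delta N$ seeds return an arm with gap larger than $\varepsilon$.

The noise law is unknown and may be degenerate, so the noise cannot be relied on as a source of random bits. Our definition accordingly asks for success on every bounded realization.

**Batches.** A design has $R$ batches if time is split into $R$ intervals, the same for all seeds and environments, and each action depends only on the seed and the rewards from earlier intervals.

### 2.2 Spanners

Put $m=2d$. The following known fact takes the place of a G-optimal design. Appendix E gives its short proof.

**Lemma 1.** *Every nonempty $\mathcal A\subseteq[K]$ contains arms $a_0,a_1,\dots,a_m$, possibly repeated, with the following property. With $z_i=x_{a_i}-x_{a_0}$, each $a\in\mathcal A$ satisfies $x_a-x_{a_0}=\sum_i\gamma_{a,i}z_i$ for some $\gamma_a\in\mathbb R^m$ with $\|\gamma_a\|_2\le1$.*

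We fix one such *spanner* for each $\mathcal A$. For the spanner of $[K]$, write $\pi(\theta)=(z_i^\top\theta)_{i\le m}\in[-2,2]^m$.

## 3 Lower Bounds on the Seed Length

**Theorem 2 (Oblivious shifts).** *Let $x_1=0$, $x_2=1$, $\eta_t\equiv0$, $\varepsilon\in(0,1/2]$ and $\delta\in(0,1/4]$. Consider designs with $N$ seeds and any number of pulls.*

*(i) If $N<1/\delta$, no design is $(\varepsilon,\delta)$-PAC. Moreover, every design has $\mathrm{Reg}(T)\ge T/2$ with probability greater than $\delta$ in some environment.*

*(ii) Every $(\varepsilon,\delta)$-PAC design with $R$ batches satisfies*
$$N\ge\frac{\lg^{(R-1)}(1/\varepsilon)}{80\,\delta},\qquad\text{and so}\qquad\log_2N\ge\log_2\frac1\delta+\lg^{(R)}\frac1\varepsilon-8.$$

**Discussion of Theorem 2.** The case $R=1$ covers pure exploration with a fixed design, such as the design DEO of Kim, Kim and Oh. No choice of estimator brings its seed below $\log_2(1/(\varepsilon\delta))-O(1)$ bits. The proof is in Appendix A.

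**Proposition 3 (Adaptive shifts).** *Let the features be the standard basis of $\mathbb R^d$, $d\ge2$, and let the noise be standard Gaussian. For every policy using $b\ge1$ bits, there are a parameter and an adaptive shift for which, with probability at least $1/4$,*
$$\mathrm{Reg}(T)\ge\frac T4\min\Bigl\{1,\sqrt{d/b}\Bigr\}.$$

**Discussion of Proposition 3.** Kim, Kim and Oh allow adaptive shifts. In that generality, regret $\tilde O(\sqrt{dT})$ requires $\tilde\Omega(T)$ bits, so their use of randomness is nearly optimal. The rest of this paper concerns oblivious shifts.

## 4 Experimental Design with Few Seeds

Our designs begin with a short *labeling design*. This consists of $N$ deterministic policies, after which seed $j$ computes a label $\ell_j(e)$ from its transcript. Labels lie in a finite set of size $\Lambda$, and a label determines its seed. Each label will later select a pseudorandom schedule.

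### 4.1 Key Quantity: Escape of a Walk on Environments

Fix $\rho\in(0,1]$ and an integer $c\ge2$. Environments $e=(\theta,w)$ and $e'=(\theta',w')$ are *$j$-neighbors* if seed $j$ has the same labeling transcript in both and
$$\|\pi(\theta)-\pi(\theta')\|_\infty\ge\rho.$$
A *path* is a sequence $e_0,j_1,e_1,j_2,e_2,\dots$ in which $e_{i-1}$ and $e_i$ are $j_i$-neighbors. Its $i$-th step carries the label $\ell_{j_i}(e_{i-1})=\ell_{j_i}(e_i)$. A path is *reduced* if consecutive seeds differ. A *state* is a pair $(e,j)$ such that $e$ has a $j$-neighbor.

Consider the following walk. At $(e,j)$, an opponent either stops or offers $c$ distinct seeds $j'\ne j$, each with a $j'$-neighbor $e_{j'}$ of $e$. One offer is chosen uniformly, and the walk moves to $(e_{j'},j')$. Let $P_i(e,j;\ell)$ be the largest probability with which the opponent can make step $i$ carry label $\ell$. Equivalently,
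$$P_0(e,j;\ell)=\mathbf 1\{\ell_j(e)=\ell\},\qquad P_{i+1}(e,j;\ell)=\max_{\text{offers}}\frac1c\sum_{j'}P_i(e_{j'},j';\ell).\tag{1}$$
An empty maximum is $0$. The maximum is attained because $P_i$ takes finitely many values.

**Definition.** A labeling design is *$(g,\xi,\mu)$-escaping* if every state $(e,j)$ satisfies
$$\max_\ell P_g(e,j;\ell)\le\xi\qquad\text{and}\qquad\sum_{i=1}^{g-1}P_i\bigl(e,j;\ell_j(e)\bigr)\le\mu.$$

By (1), the first bound then holds for $P_i$ whenever $i\ge g$.

### 4.2 Proposed Design and Performance Guarantees

Each batch of our design plays a superimposed codeword of the current label. It then appends a short hash of the rewards to the label. Appendix B gives the construction.

**Theorem 4 (Labeling design).** *Let $N\ge2$ and $H,s\ge1$ be integers. For some $c\le C\lg^{(s-1)}H$, there is a $(g,2^{-H},1/8)$-escaping labeling design with at most $s$ batches. If $s\ge\log^*H+79$, one can take $c=2$. In both cases*
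$$g\le CH^2,\qquad\log\Lambda\le(2H)^C\bigl(\log N+d\log(2d/\rho)\bigr),$$
*and the number of pulls is at most $d$ times the last bound.*

**Discussion of Theorem 4.** We will need $H$ to be only polylogarithmic in the accuracy. Labeling then costs $\tilde O(d^2)$ pulls, and labels have $\tilde O(d)$ bits.

## 5 Analysis of Estimation Error

### 5.1 Comparison Phases and the Estimator

Fix accuracies $1\ge\varepsilon_1\ge\dots\ge\varepsilon_L>0$, and set
$$\rho=\frac{\varepsilon_L}{\sqrt m},\qquad M=\Bigl\lceil\frac{512B^2d}{\varepsilon_L^2}\Bigr\rceil,\qquad H=\Bigl\lceil C_0L\log\frac{2LdB}{\varepsilon_L}\Bigr\rceil.$$
Run a labeling design from Theorem 4. Put $\alpha=1/(100gM)$, $\lambda=2^{1/g}$ and $\zeta=1/(2^H-1)$. Since $g\le CH^2$, a large absolute constant $C_0$ ensures
$$2^{-H}\le\zeta\le\alpha^{L+1}.\tag{2}$$

We allow an auxiliary seed $\omega\in[\Omega]$, unused during labeling, and an integer parameter $k\in[\Omega]$. They serve only to sharpen the dependence on $d$, and the reader may first take $k=\Omega=1$.

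**Phases.** In phase $p\in[L]$, the policy chooses an active set $\mathcal A_p$ from its past observations. Let $a_0,\dots,a_m$ be the spanner of $\mathcal A_p$. A policy with label $\ell$ uses a fixed sign array $S_p^{\ell,\omega}\in\{\pm1\}^{m\times n_p}$. For entry $(i,t)$, it pulls $a_i$ and then $a_0$ if the sign is $+1$, and pulls them in the reverse order otherwise. Subtracting the second reward from the first gives the matrix
$$U_p(e)+\operatorname{diag}(z_1^\top\theta,\dots,z_m^\top\theta)\,S_p^{\ell,\omega}.\tag{3}$$
Here $U_p(e)\in[-2B,2B]^{m\times n_p}$ collects differences of $w$. It does not depend on the seed.

**Bias of a label.** Fix a finite symmetric set $\mathcal V\subset\mathbb R^m$ of vectors of norm at most $2$. We require its convex hull to contain the coefficient vectors $\gamma_a$ of every active set that can occur. Define
$$\operatorname{err}_p^{\ell,\omega}(U)=\max_{v\in\mathcal V}\frac1{n_p}\sum_{i,t}v_i\,(S_p^{\ell,\omega})_{it}\,U_{it}.$$
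Let $\operatorname{bias}_p^\ell(U)$ be the mean of the $k$ largest values of $\operatorname{err}_p^{\ell,\omega}(U)$ over $\omega$. Both quantities are seminorms in $U$.

Let $\phi$ equal $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. In between, let it interpolate linearly the values $\phi(\frac12+\frac i{2H})=(2^i-1)\zeta$ for $i=0,\dots,H$. Then $\phi$ is nondecreasing and $\log(\phi+\zeta)$ is $2H$-Lipschitz. Define
$$\beta_p(\ell,e)=\phi\Bigl(\frac{\operatorname{bias}_p^\ell(U_p(e))}{\varepsilon_p}\Bigr),\qquad\psi_p^{j,\omega}(e)=\phi\Bigl(\frac{\operatorname{err}_p^{\ell_j(e),\omega}(U_p(e))}{\varepsilon_p}\Bigr).$$

**Estimator.** We measure the proximity of a label to an environment by
$$\kappa_j(e,\ell)=\sum_{i=1}^{g-1}\lambda^iP_i(e,j;\ell)\in[0,2g].$$
Seed $(j,\omega)$ scores a candidate environment by
$$\Psi_p^{j,\omega}(e)=\sum_{\ell\ne\ell_j(e)}\beta_p(\ell,e)\,\kappa_j(e,\ell)-\tfrac12\psi_p^{j,\omega}(e).$$
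After phase $p$, it considers all environments that reproduce its transcript so far. It selects one that maximizes $\sum_{q\le p}\alpha^q\Psi_q^{j,\omega}$ to within $\alpha^p/10$. The estimate $\hat\theta_p$ is the parameter of that environment, or $0$ if there is no candidate. Appendix E shows that the selection can be made measurable.

**Theorem 5 (Estimation error).** *Suppose that for every $p$,*
$$n_p\ge C\,\frac{B^2+g^2H^2}{\varepsilon_p^2}\Bigl(\log(\Omega|\mathcal V|)+\frac{d+\log\Lambda}{k}\Bigr).\tag{4}$$
*Then there are sign arrays with the following property. In every environment $(\theta,w)$, all but a fraction $c/N+L(k-1)/\Omega$ of the seeds $(j,\omega)$ satisfy*
$$\max_{a,a'\in\mathcal A_p}\bigl|(x_a-x_{a'})^\top(\hat\theta_p-\theta)\bigr|\le4\varepsilon_p\qquad\text{for all }p\in[L].\tag{5}$$

**Discussion of Theorem 5.** When $k=\Omega=1$, at most $c$ seeds fail over all arms and all phases together. A union bound over phases would instead make the seed length grow with the horizon. The proof is in Appendix C.

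### 5.2 Pure Exploration

**Corollary 6 (PAC bound).** *Let $R\ge2$ and $\varepsilon,\delta\in(0,1)$.*

*(i) There is an $(\varepsilon,\delta)$-PAC design with at most $R$ batches, $\tilde O(B^2d^2/\varepsilon^2)$ pulls, and at most*
$$\log_2(1/\delta)+\lg^{(R)}(dB/\varepsilon)+C$$
*bits. If $R\ge\log^*(dB/\varepsilon)+C$, then $\lceil\log_2(1/\delta)\rceil+1$ bits suffice.*

*(ii) With $\log_2(d/\delta)+C$ further bits, $\tilde O(B^2d\log K/\varepsilon^2+d^2)$ pulls suffice.*

**Discussion of Corollary 6.** For the instance of Theorem 2, where $d=B=1$, the upper and lower bounds differ by an absolute constant, uniformly in $R$, $\varepsilon$ and $\delta$. In particular, at fixed confidence, $\log^*(1/\varepsilon)\pm O(1)$ batches are necessary and sufficient for a seed of bounded length.

## 6 Main Algorithm with Low Regret and BAI

We now place the estimator inside the phase elimination scheme used by Kim, Kim and Oh.

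> **Algorithm 1.** Input: features, horizon $T\ge2$, bound $B$, seed $j\in[N]$.
>
> 1. Set $L=\lceil\log_2T\rceil$, $\varepsilon_p=2^{-p}/4$, $k=\Omega=1$ and $\mathcal A_1=[K]$. Let $\mathcal V$ be twice a symmetric $\frac12$-net of the unit sphere, with $|\mathcal V|\le2\cdot5^m$.
> 2. Run the labeling design with $c=2$.
> 3. For $p=1,\dots,L$, stopping at time $T$, run phase $p$ and set
> $$\mathcal A_{p+1}=\Bigl\{a\in\mathcal A_p:\max_{a'\in\mathcal A_p}(x_{a'}-x_a)^\top\hat\theta_p\le2^{-p}\Bigr\}.$$
> When one arm remains, declare it best.

**Theorem 7 (Regret and BAI).** *Choose the phase lengths according to (4). In every environment, all but at most two seeds of Algorithm 1 satisfy $\mathrm{Reg}(T)=\tilde O(Bd\sqrt T)$. If the best arm is unique, these seeds also satisfy $\mathrm{Reg}(T)=\tilde O(B^2d^2/\Delta_\star)$ and, horizon permitting, identify that arm within $\tilde O(B^2d^2/\Delta_\star^2)$ pulls.*

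*Under oblivious shifts and sub-Gaussian noise, $\lceil\log_2(1/\delta)\rceil+2$ bits therefore give these guarantees with probability at least $1-\delta$, with $B=1+\sqrt{2\log(4T/\delta)}$.*

**Discussion of Theorem 7.** By Theorem 2(i), this seed is within two bits of optimal. The regret matches the $K$-independent bound $\tilde O(d\sqrt T)$ of Kim, Kim and Oh. We do not obtain their $\tilde O(\sqrt{dT\log K})$ bound from a constant seed. The proof is in Appendix D.

## 7 High-level Proof Sketch

For the lower bound, the shift in each batch is a random combination of all schedules that any seed might play. These random coefficients make the next batch's list of schedules exponentially longer. The shift stays bounded as long as the last list is short compared with $1/\varepsilon$.

For the upper bound, note that a shift can bias a seed only by correlating with its sign array. The other seeds observe this correlation, so biasing a seed discloses its label to them. That label carries information about $\theta$, because different seeds faced the same shifts during labeling and pulled different arms.

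The adversary can add decoy labels, but a bounded shift correlates with fewer than $M$ arrays. The escape property makes each $\kappa(\cdot,\ell)$ nearly superharmonic. So few decoys therefore cannot draw $c+1$ seeds away from the true environment at once. The factors $\alpha^p$ prevent later phases from offsetting an earlier failure, which lets one inequality cover all phases.

## 8 Conclusion

Against oblivious shifts, adaptivity replaces randomization at the rate of one logarithm per batch, until only $\log_2(1/\delta)+O(1)$ bits remain. Against adaptive shifts, almost no saving is possible.

The upper bounds are information-theoretic. Their constants are large, we have no efficient implementation of the estimator, and they rely on $w_t$ being exactly the same for all arms. It remains open whether a constant seed permits $\tilde O(\sqrt{dT\log K})$ regret, and how the tradeoff changes when batch boundaries may depend on the seed.

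# Appendix

## A Proofs for Section 3

### A.1 Proof of Theorem 2

**Part (i).** Fix one seed, and let $(a_t)$ be its actions when every reward is zero. The oblivious shift $\nu_t=-\theta x_{a_t}$ produces this transcript for any $\theta\in[-1,1]$. The seed returns the wrong arm for one of $\theta=\pm2\varepsilon$. It also has regret at least $T/2$ for one of $\theta=\pm1$. Its probability is $1/N>\delta$.

**Part (ii).** By part (i), $\delta N\ge1$. Fix a set of $N'=\lceil4\delta N\rceil\le\min\{N,5\delta N\}$ seeds.

**Step 1: The random environment.** Draw $\theta$ uniformly from $\{\pm2\varepsilon\}$. A schedule for a batch is a $0/1$ vector listing the features pulled. We construct the shift batch by batch.

Let $\mathcal S_i$ be the set of schedules that the $N'$ seeds can use in batch $i$, over both values of $\theta$ and all possible values of the earlier shifts. This is a deterministic finite set. The shift vector in batch $i$ is
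$$\nu^{(i)}=4\varepsilon\sum_{s\in\mathcal S_i}Z_{i,s}\,s,$$
where the $Z_{i,s}$ are independent and uniform on $[Q_i]$, with $Q_i=2^{i+1}$.

**Step 2: Indistinguishability.** Fix one of the $N'$ seeds and a history before batch $i$ that is possible under both signs. The seed uses the same schedule $s\in\mathcal S_i$ in both cases, and observes
$$4\varepsilon\bigl(Z_{i,s}\pm\tfrac12\bigr)s+4\varepsilon\sum_{s'\ne s}Z_{i,s'}s'.$$
These two laws are within total variation distance $1/Q_i$. Coupling batch by batch, the laws of the full transcripts are within $\sum_i1/Q_i<1/2$.

Each of the $N'$ seeds thus errs with probability greater than $1/4$. Some realization of the environment therefore defeats more than $N'/4\ge\delta N$ seeds.

**Step 3: Size of the shift.** Define $u_1=N'$ and $u_{i+1}=2N'\prod_{h\le i}Q_h^{u_h}$. This sequence is increasing, and $|\mathcal S_i|\le u_i$ by induction. With $V_i=2^{i+3}u_i$, we get $\|\nu^{(i)}\|_\infty\le\varepsilon V_i$. Moreover,
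$$\log_2V_{i+1}=i+5+\log_2N'+\sum_{h\le i}(h+1)u_h\le\Bigl(i+6+\frac{i(i+3)}2\Bigr)u_i\le V_i.$$
If $V_R\le1/\varepsilon$, all shifts are admissible and Step 2 contradicts the PAC property. Hence $V_R>1/\varepsilon$, which gives $\lg^{(R-1)}(1/\varepsilon)\le V_1=16N'\le80\delta N$. ∎

### A.2 Proof of Proposition 3

Given the history before round $t$, the seed is uniform on those seeds that reproduce the past actions. Let $p_{t,i}$ be the fraction of them that pull arm $i$ next. The number of consistent seeds is multiplied by $p_{t,a_t}$ in round $t$, so $\sum_t\log(1/p_{t,a_t})\le b$.

Put $\gamma=\frac12\min\{1,\sqrt{d/b}\}$. Let $\mathbb P_0$ be the joint law of the seed and history when $\theta=0$ and $\nu\equiv0$. Let $\mathbb P_i$ be this law when $\theta=\gamma x_i$ and $\nu_t=-\gamma p_{t,i}$. The chain rule and the inequality $1-p\le\log(1/p)$ give
$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac{\gamma^2}2\,\mathbb E_0\sum_{t,i}p_{t,i}(1-p_{t,i})\le\frac{\gamma^2}2\,\mathbb E_0\sum_t\log\frac1{p_{t,a_t}}\le\frac{\gamma^2b}2.$$
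Let $E_i$ be the event that arm $i$ is pulled more than $T/2$ times. These events are disjoint, so Pinsker's and Jensen's inequalities yield
$$\frac1d\sum_i\mathbb P_i(E_i)\le\frac1d+\sqrt{\frac{\gamma^2b}{4d}}\le\frac34.$$
For some $i$, the regret is therefore at least $\gamma T/2$ with $\mathbb P_i$-probability at least $1/4$. ∎

## B Proof of Theorem 4

### B.1 Adding One Batch

**Lemma 8.** *Given a labeling design and an integer $G\ge3$, one can append a batch of at most $CdG^2\log\Lambda$ pulls and refine the labels so that the following hold.*

*(a) The new number of labels satisfies $\log\Lambda^+\le CG^2(\log\Lambda+d\log(2d/\rho))$.*

*(b) Suppose a path of the new design has between $2$ and $G$ steps, and its first and last new labels agree. Then every old label on the path occurs on it at least twice.*

*Proof.* **Step 1: The schedule.** Let $n=\lceil3G^2\log\Lambda\rceil$. We choose codewords $\sigma_\ell\in\{0,1\}^n$ such that, in any set of at most $G$ labels, each label has a coordinate where it alone equals $1$. They exist because, with independent Bernoulli$(1/G)$ entries, the failure probability is at most $\Lambda^G\exp(-n/(\mathrm eG))<1$.

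Use the spanner of $[K]$. For each $(i,t)\in[m]\times[n]$, a seed with label $\ell$ pulls $a_i$ if $\sigma_{\ell,t}=1$ and $a_0$ otherwise. It observes the matrix $y$ with entries
$$y_{it}=w_{it}+x_{a_0}^\top\theta+\pi_i(\theta)\sigma_{\ell,t}.$$

**Step 2: The hash.** Let $\mathcal Y$ be the set of matrices $Y=\sum_{\ell\in I}v_\ell\sigma_\ell^\top$ with $|I|\le G$, $\|v_\ell\|_\infty\le4G$ and $\max_{i,t}|Y_{it}|\ge\rho$. Divide the range of the coefficients into small cubes and keep one member of $\mathcal Y$ from each cube that contains one. This gives a subset $\mathcal Y_0\subseteq\mathcal Y$ that approximates $\mathcal Y$ entrywise to within $\rho/(100mn)$, with
$$\log|\mathcal Y_0|\le G\log\Lambda+Gm\log(CG^2mn/\rho).$$

Let $A$ be a matrix with independent entries uniform on $[0,10/\rho]$. Fix $Y\in\mathcal Y_0$ and condition on all entries of $A$ except one where $|Y_{it}|\ge\rho$. Then $\langle A,Y\rangle$ is uniform on an interval of length at least $10$. Its fractional part thus lies in $[\frac13,\frac23]$ with probability at least $\frac14$.

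By a union bound, there are $J\le C(1+\log|\mathcal Y_0|)$ matrices $A_1,\dots,A_J$ such that each $Y\in\mathcal Y_0$ has this property for some $A_h$. Approximation changes each inner product by at most $\frac1{10}$. So for every $Y\in\mathcal Y$, some $\langle A_h,Y\rangle$ is more than $\frac15$ away from the integers.

The new label consists of the old label and the digits $\lfloor5\operatorname{frac}\langle A_h,y\rangle\rfloor$, $h\in[J]$. Two observations that differ by an element of $\mathcal Y$ receive different digits. Part (a) follows from $\Lambda^+\le5^J\Lambda$ and $d\log\log\Lambda\le\log\Lambda+d\log d$.

**Step 3: Paths.** Consider a path with $G'\le G$ steps, parameters $\theta_0,\dots,\theta_{G'}$ and old labels $\ell_1,\dots,\ell_{G'}$. Let $y^{(i)}$ be the matrix seen by seed $j_i$ in both $e_{i-1}$ and $e_i$. Comparing seeds $j_i$ and $j_{i+1}$ within $e_i$ and summing gives
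$$y^{(G')}-y^{(1)}=\sum_{i=1}^{G'-1}\pi(\theta_i)\,(\sigma_{\ell_{i+1}}-\sigma_{\ell_i})^\top.$$
Suppose the first and last new labels agree, but some $\ell_i$ occurs only once. Since $\ell_1=\ell_{G'}$, we have $1<i<G'$. The coefficient of $\sigma_{\ell_i}^\top$ is then $\pi(\theta_{i-1})-\pi(\theta_i)$, whose sup norm is at least $\rho$. By Step 1, this vector is a column of $y^{(G')}-y^{(1)}$. Hence $y^{(G')}-y^{(1)}\in\mathcal Y$, which contradicts the agreement of the digits. ∎

A path or walk of the new design is also one of the old design, and new labels determine old ones. All old escape bounds therefore remain valid.

**Lemma 9 (Amplification).** *Suppose a design is $(g,\xi,\mu)$-escaping with $\mu\le1/8$. Let $h\ge8$ be an integer with $gh\xi\le1/16$. Then the extension of Lemma 8 with $G=2gh$ is $(gh,\,2\exp(-h/128),\,\mu+gh\xi)$-escaping.*

*Proof.* The return bound holds because steps $1,\dots,g-1$ contribute at most $\mu$ in total and each later step contributes at most $\xi$.

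For the other bound, fix a starting state, a strategy of the opponent and a target new label. We may assume that some path of $gh$ steps from the starting environment ends with the target. Fix one, and let $\mathcal R$ be its set of old labels.

Suppose that step $gh$ of the random walk also carries the target. Join the reversed reference path to the walk and apply Lemma 8(b). Every old label of the walk then lies in $\mathcal R$ or occurs at least twice in the walk. Hence at least $gh/2$ steps carry an old label that lies in $\mathcal R$ or has appeared at an earlier step.

For $i\in[gh]$, define two indicators, both zero if the walk stops before step $i$.

- $X_i=1$ if the old label of step $i$ recurs within the next $g-1$ steps.
- $Y_i=1$ if $i\ge g$ and the old label of step $i$ lies in $\mathcal R$ or among the labels of steps $1,\dots,i-g$.

Take a step $i\ge g$ counted above with $Y_i=0$. The most recent earlier occurrence $i'$ of its label has $X_{i'}=1$, and the map $i\mapsto i'$ is injective. Thus
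$$gh/2\le g+\sum_iX_i+\sum_iY_i.$$
Since $h\ge8$, one of the two sums is at least $3gh/16$.

Given the first $i$ steps, $X_i$ has mean at most $\mu\le1/8$. Given the first $i-g$ steps, $Y_i$ has mean at most $2gh\xi\le1/8$. Within a residue class modulo $g$, each sequence therefore consists of $h$ indicators with conditional mean at most $1/8$ given their predecessors. By Hoeffding's lemma, their average $Z$ satisfies
$$\mathbb E\exp\bigl(t(Z-\tfrac18)\bigr)\le\exp\bigl(t^2/(8h)\bigr)\qquad\text{for }t\ge0.$$
By Jensen's inequality, the same bound holds for the average over all $g$ classes. Each sum thus reaches $3gh/16$ with probability at most $\exp(-2h/16^2)=\exp(-h/128)$. ∎

### B.2 Iterating the Construction

**Step 1: Parameters.** Start from $128(H+1)$. Repeatedly apply $x\mapsto\lceil512\log x\rceil$, stopping when the value is at most $2^{27}$ or the list has $s$ entries. Write the list in increasing order as $h_1,\dots,h_{s'}$. Then $h_1\ge256$, and for $t<s'$,
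$$h_{t+1}>2^{27},\qquad h_t^2\le h_{t+1},\qquad2\exp(-h_t/128)\le2h_{t+1}^{-4}.$$
Induction shows that the $i$-th number generated is at most $2^{14}\lg^{(i-1)}H$. Hence $h_1\le2^{27}\lg^{(s-1)}H$. In particular, $h_1\le2^{27}$ if $s\ge\log^*H+1$.

**Step 2: Amplification.** Suppose we have a $(g_0,\xi_0,0)$-escaping base design with
$$g_0\le40\qquad\text{and}\qquad g_0h_1\xi_0\le1/32.\tag{6}$$
For $t\ge1$, put $g_t=g_0h_1\cdots h_t\le40h_t^2$ and $\xi_t=2\exp(-h_t/128)$. Then
$$\sum_{t=0}^{s'-1}g_{t+1}\xi_t\le\frac1{32}+\sum_{t=1}^{s'-1}80\,h_{t+1}^{-2}\le\frac1{16}.$$
So Lemma 9 applies successively with $h_1,\dots,h_{s'}$. The result is $(g_{s'},2^{-H},1/8)$-escaping, and $g_{s'}\le CH^2$.

**Step 3: A base design for large $c$.** Use no pulls and let the label be the seed. This design is $(1,1/c,0)$-escaping, so $c=32h_1$ satisfies (6).

**Step 4: A base design for $c=2$.** Call a design *$G$-distinct* if every reduced path of at most $G$ steps has pairwise distinct labels. The design of Step 3 is $2$-distinct.

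Extend a $G$-distinct design by Lemma 8 with parameter $G+1$. On a reduced path of $G+1$ steps, only the first and last old labels can coincide. In particular, the second old label occurs once, so the first and last new labels differ. The new design is thus $(G+1)$-distinct.

After $78$ extensions, the design is $80$-distinct. Under a fixed strategy, two different branches of the $40$-step walk, joined where they separate, form a reduced path of at most $80$ steps. Their final labels differ, so $P_{40}\le2^{-40}$. Prepending a $j$-step to a walk from a state $(e,j)$ shows that $\ell_j(e)$ cannot recur within $39$ steps.

This design is therefore $(40,2^{-40},0)$-escaping. It satisfies (6) when Step 1 is run with $s=\log^*H+1$. The total number of batches is at most $\log^*H+79$.

**Step 5: Size.** Each extension multiplies $\log\Lambda+d\log(2d/\rho)$ by at most $CG^2$. The extensions in Step 4 contribute an absolute constant. The $t$-th extension in Step 2 contributes at most $h_t^C$, and $\prod_th_t\le h_{s'}^2\le CH^2$. This proves the bound on $\log\Lambda$. The bound on the number of pulls follows from Lemma 8. ∎

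## C Proof of Theorem 5

**Lemma 10 (Sign arrays).** *Under (4), the arrays of each phase $p$ can be chosen so that the following hold, with $\tau=1/(3gH)$.*

*(a) For every $U\in[-2B,2B]^{m\times n_p}$, fewer than $M$ labels have $\operatorname{bias}_p^\ell(U)>\varepsilon_p/2$.*

*(b) For all $\ell'\ne\ell$, all $\omega$ and all $u\in[-4,4]^m$, we have $\operatorname{bias}_p^{\ell'}\bigl(\operatorname{diag}(u)S_p^{\ell,\omega}\bigr)\le\tau\varepsilon_p$.*

*Proof.* Drop the index $p$ and draw all signs independently and uniformly. Each $\operatorname{bias}^\ell$ is the maximum of at most $Q=(\Omega|\mathcal V|)^k$ linear forms. A form is specified by $k$ distinct values of $\omega$ and one $v\in\mathcal V$ for each. At a fixed matrix with entries bounded by $B'$, each form is a Rademacher sum with variance at most $4B'^2/(kn)$.

If (a) fails, a sum of $M$ forms belonging to distinct labels exceeds $M\varepsilon/2$ somewhere on the cube, and hence at a vertex. By Hoeffding's inequality, this has probability at most
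$$2^{mn}(\Lambda Q)^M\exp\Bigl(-\frac{Mkn\varepsilon^2}{128B^2}\Bigr).$$
By (4), half of the exponent cancels $(\Lambda Q)^M$. Since $M\ge256B^2m/\varepsilon^2$, the other half has magnitude at least $mn$. The probability is thus at most $(2/\mathrm e)^{mn}<1/2$.

For (b), convexity again reduces $u$ to a vertex. Conditioning on $S^{\ell,\omega}$, the failure probability is at most
$$\Lambda^2\,\Omega\,2^mQ\exp\bigl(-kn\tau^2\varepsilon^2/128\bigr),$$
which is less than $1/2$ by (4). ∎

Fix these arrays and the true environment $e=(\theta,w)$. Write $\ell_j=\ell_j(e)$.

**Step 0: Preparations.** Call $(j,\omega)$ *typical* if $\psi_q^{j,\omega}(e)\le\beta_q(\ell_j,e)$ for every $q\in[L]$. At most $k-1$ numbers in a list exceed the mean of its $k$ largest entries. The atypical seeds thus form a fraction at most $L(k-1)/\Omega$.

It suffices to show that, for each $\omega$, at most $c$ typical seeds violate (5). Fix $\omega$ and omit it from the notation. Suppose that a set $F$ of $c+1$ typical seeds all violate (5). For $j\in F$, let $p_j$ be a phase where this happens, and let $e_j=(\theta_j,w_j)$ be the environment selected after that phase.

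Some difference of arm means changes by more than $4\varepsilon_{p_j}$ between $\theta$ and $\theta_j$. By Lemma 1, any such change is at most $2\sqrt m\,\|\pi(\theta)-\pi(\theta_j)\|_\infty$. Hence $e_j$ is a $j$-neighbor of $e$, and $(e,j)$ is a state.

**Step 1: An inequality for the $c+1$ seeds together.** At $(e,j)$, the opponent may offer the seeds $j'\in F\setminus\{j\}$ with neighbors $e_{j'}$. Summing (1) over $j\in F$ gives, for all $i$ and $\ell$,
$$\sum_{j\in F}P_{i+1}(e,j;\ell)\ge\sum_{j\in F}P_i(e_j,j;\ell).$$
Multiply by $\lambda^{i+1}$ and sum over $0\le i<g$. Since $\lambda\ge1$ and $\lambda^gP_g\le2\zeta$,
$$\sum_{j\in F}\Bigl[\kappa_j(e,\ell)-\lambda\kappa_j(e_j,\ell)-\mathbf 1\{\ell=\ell_j\}\Bigr]\ge-2\zeta|F|.$$
For every $q\in[L]$, define
$$D_{j,q}=\sum_\ell\beta_q(\ell,e)\Bigl[\kappa_j(e,\ell)-\lambda\kappa_j(e_j,\ell)-\mathbf 1\{\ell=\ell_j\}\Bigr].$$
Lemma 10(a) gives $\sum_\ell\beta_q(\ell,e)\le M$, so $D_{j,q}\le2gM$. Using (2) and $\sum_q\alpha^q\le1$, we also get
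$$\frac1{|F|}\sum_{j\in F}\sum_{q=1}^L\alpha^qD_{j,q}\ge-2\zeta M\ge-0.02\,\alpha^L.\tag{7}$$

**Step 2: Comparing scores.** Fix $j\in F$ and $q\le p_j$. Seed $j$ sees the same transcript in $e$ and $e_j$ through phase $q$. By (3),
$$U_q(e_j)-U_q(e)=\operatorname{diag}(u)\,S_q^{\ell_j},\qquad u_i=z_i^\top(\theta-\theta_j)\in[-4,4],\tag{8}$$
where the $z_i$ come from this seed's spanner in phase $q$.

For $\ell\ne\ell_j$, Lemma 10(b) shows that the bias of $\ell$ differs by at most $\tau\varepsilon_q$ between $e$ and $e_j$. Since $\exp(2H\tau)\le\lambda\le2$, the Lipschitz property of $\log(\phi+\zeta)$ yields
$$\beta_q(\ell,e_j)\le\lambda\beta_q(\ell,e)+\zeta.$$
Applying this to the fewer than $M$ labels with $\beta_q(\ell,e_j)>0$ gives
$$\Psi_q^j(e_j)\le\lambda\sum_\ell\beta_q(\ell,e)\kappa_j(e_j,\ell)+2gM\zeta-\tfrac12\psi_q^j(e_j).$$
The return bound gives $\kappa_j(e,\ell_j)\le1/4$, so
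$$\Psi_q^j(e)\ge\sum_\ell\beta_q(\ell,e)\kappa_j(e,\ell)-\tfrac14\beta_q(\ell_j,e)-\tfrac12\psi_q^j(e).$$
Subtracting, and then using typicality,
$$\begin{aligned}\Psi_q^j(e)-\Psi_q^j(e_j)&\ge D_{j,q}+\tfrac34\beta_q(\ell_j,e)-\tfrac12\psi_q^j(e)+\tfrac12\psi_q^j(e_j)-2gM\zeta\\&\ge D_{j,q}+\tfrac14\bigl(\psi_q^j(e)+\psi_q^j(e_j)\bigr)-2gM\zeta.\end{aligned}\tag{9}$$

**Step 3: The failing phase.** Take $q=p=p_j$ in (8). The convex hull of $\mathcal V$ contains $\pm\gamma_a$ for every $a\in\mathcal A_p$. The violation of (5) therefore implies
$$\operatorname{err}_p^{\ell_j}\bigl(U_p(e_j)-U_p(e)\bigr)=\max_{v\in\mathcal V}v^\top u\ge\max_{a\in\mathcal A_p}\bigl|(x_a-x_{a_0})^\top(\theta-\theta_j)\bigr|>2\varepsilon_p.$$
By the triangle inequality, at least one of $\psi_p^j(e)$ and $\psi_p^j(e_j)$ equals $1$.

**Step 4: Contradiction.** The true environment was a candidate when $e_j$ was selected. Combining this with (9), Step 3 and (2),
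$$0.1\,\alpha^p\ge\sum_{q\le p}\alpha^q\bigl(\Psi_q^j(e)-\Psi_q^j(e_j)\bigr)\ge\sum_{q\le p}\alpha^qD_{j,q}+0.25\,\alpha^p-0.02\,\alpha^p.$$
The later phases contribute $\sum_{q>p}\alpha^qD_{j,q}\le4gM\alpha^{p+1}=0.04\,\alpha^p$. Hence every $j\in F$ satisfies
$$\sum_{q=1}^L\alpha^qD_{j,q}\le-0.09\,\alpha^{p_j}\le-0.09\,\alpha^L,$$
which contradicts (7). ∎

## D Proofs of Corollary 6 and Theorem 7

### D.1 Proof of Corollary 6

Take $L=1$, $\varepsilon_1=\varepsilon/4$, $\mathcal A_1=[K]$ and $s=R-1$. Return an arm maximizing $x_a^\top\hat\theta_1$. Under (5), its gap is at most $\varepsilon$.

Here $H\le C\lg(dB/\varepsilon)$. For $C\ge2$ and $y\ge1$, induction gives $\lg^{(i)}(Cy)\le C\lg^{(i)}y$. Theorem 4 thus yields $c\le C\lg^{(R-1)}(dB/\varepsilon)$, and $c=2$ once $R\ge\log^*(dB/\varepsilon)+C$. Labeling takes $\tilde O(d^2)$ pulls, and $\log\Lambda=\tilde O(d)$.

For (i), let $N$ be the least power of two that is at least $c/\delta$, and let $k=\Omega=1$. Take $\mathcal V$ as in Algorithm 1, so that its convex hull contains the unit ball. Then (4) holds with $n_1=\tilde O(B^2d/\varepsilon^2)$, and the phase uses $4dn_1$ pulls.

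For (ii), double $N$, take $k=d$, and let $\Omega$ be the least power of two that is at least $2d/\delta$. Take $\mathcal V=\{\pm\gamma_a:a\in[K]\}$. The failing fraction is at most $\delta/2+\delta/2$, and (4) holds with $n_1=\tilde O(B^2\log K/\varepsilon^2)$. ∎

### D.2 Proof of Theorem 7

Labeling takes $T_0=\tilde O(d^2)$ pulls. By (4), phase $p$ can be given length $W4^p$ with $1\le W=\tilde O(B^2d^2)$. The $L$ phases cover the horizon, and for the analysis we extend $w$ by zeros beyond time $T$. By Theorem 5, all but at most two seeds satisfy (5). Fix such a seed.

An optimal arm is never eliminated, because its estimated gap in phase $p$ is at most $2^{-p}$. Every arm that survives phase $p$ has true gap at most $2\cdot2^{-p}$. All arms in $\mathcal A_p$ thus have gap at most $4\cdot2^{-p}$, and this also holds for $p=1$. Therefore
$$\mathrm{Reg}(T)\le2\min\{T_0,T\}+\sum_p4\cdot2^{-p}\min\{W4^p,T\}\le2\sqrt{T_0T}+C\sqrt{WT}.$$
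Suboptimal arms are active only in phases with $2^p\le4/\Delta_\star$. Those phases have total regret $O(W/\Delta_\star)$ and total length $O(W/\Delta_\star^2)$, which gives the gap-dependent claims.

Finally, take $B=1+\sqrt{2\log(4T/\delta)}$. Then $\max_{t\le T}|w_t|\le B$ with probability at least $1-\delta/2$. The sequence $w$ is independent of the seed. With $N\ge4/\delta$, the two exceptional seeds have conditional probability at most $\delta/2$. ∎

## E Technical Details

**Proof of Lemma 1.** Choose any $a_0\in\mathcal A$ and work in the span of the differences $x_a-x_{a_0}$. Let its dimension be $d'\le d$; the case $d'=0$ is trivial. Choose $z_1,\dots,z_m$ among these differences to maximize $\det V$, where $V=\sum_iz_iz_i^\top$. Replacing $z_i$ by any difference $z$ multiplies the determinant by
$$(1-z_i^\top V^{-1}z_i)(1+z^\top V^{-1}z)+(z_i^\top V^{-1}z)^2\le1.$$
Summing over $i$ gives $(m-d')(1+z^\top V^{-1}z)\le m$, so $z^\top V^{-1}z\le1$. The coefficients $\gamma_i=z_i^\top V^{-1}z$ satisfy $z=\sum_i\gamma_iz_i$ and $\|\gamma\|_2^2=z^\top V^{-1}z$. ∎

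**Measurability of the estimator.** We use two standard facts (van den Dries, 1998, Chapters 2 and 6). Projections of semialgebraic sets are semialgebraic, and every semialgebraic family of nonempty sets has a semialgebraic selection.

Environments form a bounded semialgebraic set, on which each label is constant on finitely many semialgebraic pieces. By (1) and the first fact, every $P_i$ is semialgebraic. Since $\phi$ is piecewise linear, the scores and their sets of near-maximizers are semialgebraic as well. The second fact gives an estimator that is semialgebraic, and hence Borel measurable.
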